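# First-Order vs. Second-Order Recurrent Neural Networks over Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hard-limiting neurons a Single Layer Recurrent Neural Network (SLRNN) needs to implement an $n$-state recognizer when the input alphabet is unrestricted. We prove that a second-order SLRNN, augmented with one output neuron and allowed to split states, can implement every such recognizer in real time with $n^{1/2+o(1)}$ neurons. This bound does not depend on the alphabet, and its exponent is optimal. If either the output neuron or state-splitting is forbidden, $n$ neurons are needed in the worst case. We also give a recognizer with $n$ states and $n!$ symbols on which the two orders are nearly quadratically far apart. Every first-order SLRNN for it needs $(1-o(1))n$ neurons, even with output layers and state-splitting. The smallest second-order SLRNN that uses neither has $\Theta(\sqrt n\log n)$ neurons.

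## 1 Introduction

Finite automata have long been used to measure the representational ability of recurrent neural networks. For a recognizer with $n$ states and $m$ input symbols, Minsky's first-order construction uses $nm$ neurons [13]. For binary input, Alon, Dewdney and Ott reduced this to $O(n^{3/4})$ [1]. Horne and Hush obtained $O(\sqrt n)$ with several layers of computation per symbol [9], and Indyk obtained $O(\sqrt n)$ with a single layer [10]. Over $m$ symbols, Indyk's construction uses $O(m\sqrt n)$ neurons (see [16]).

Goudreau, Giles, Chakradhar and Chen compared first-order and second-order Single Layer Recurrent Neural Networks (SLRNNs) [8]. They proved that a second-order SLRNN can implement any recognizer with $n+2$ neurons, whatever the alphabet, and that a first-order SLRNN cannot implement parity. This separation disappears when the first-order network is given output layers and may split states. Later second-order constructions for sigmoid neurons use $n+1$ neurons [12, 14]. We know of no published general bound of $o(n)$ neurons for either order once $m\ge\sqrt n$.

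We use the networks of [8]. An SLRNN has a state vector $\mathbf y\in\{0,1\}^N$, and each symbol $a$ is presented as an input vector $\mathbf x(a)\in\{0,1\}^M$ chosen by the designer. Let $g(z)=1$ for $z>0$ and $g(z)=0$ otherwise. The network makes one update per symbol. For a first-order SLRNN the update is

$$y_i^t=g\Big(\sum_{j=1}^N w_{ij}y_j^{t-1}+\sum_{k=1}^M w'_{ik}x_k^t\Big),\tag{1}$$

and for a second-order SLRNN it is

$$y_i^t=g\Big(\sum_{j=1}^N\sum_{k=1}^M w_{ijk}y_j^{t-1}x_k^t\Big).\tag{2}$$

For a fixed symbol $a$, Equation 2 has the form $\mathbf y^t=g(W_a\mathbf y^{t-1})$, where $W_a$ is an $N\times N$ matrix. With one-hot inputs, these matrices can be chosen independently. Our lower bounds allow arbitrary real weights and any input encoding.

A recognizer has a state set $Q=\{1,\dots,n\}$ with $n\ge2$, a finite alphabet, a transition function $\delta$, a starting state, and a set $F$ of accepting states. A Mealy machine with binary output, as used in [8], takes this form after at most doubling its states.

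A network *implements* a recognizer if, started from a fixed vector, it reports after every string whether that string is accepted. In a *plain* SLRNN the report is the value of one designated neuron, or its complement. In an *augmented* SLRNN it is computed from the current state vector by feedforward output neurons, which may have biases. Our lower bounds allow the report to be any function of the state vector, and they do not count output neurons.

A vector *represents* state $q$ if some string leads the network to that vector and the recognizer to $q$. The network *splits states* if some state is represented by more than one vector. We write $\log$ for the logarithm to base 2.

In this paper, we first strengthen the separation of [8] so that it survives both augmentation and state-splitting. For a natural generalization of parity with $n!$ symbols, every first-order SLRNN needs $(1-o(1))n$ neurons. A plain second-order SLRNN needs only $O(\sqrt n\log n)$, and this is optimal if states are not split.

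We then prove our main result, Theorem 5. With one output neuron and state-splitting, a second-order SLRNN implements every $n$-state recognizer, over every alphabet, with $n^{1/2+o(1)}$ neurons. The exponent cannot be lowered, and neither of the two devices can be dropped.

## 2 Implementation of the Permutation Recognizer

Let $P_n$ be the recognizer whose symbols are the $n!$ permutations of $Q$, with $\delta(q,\pi)=\pi(q)$. State 1 is the starting state and the only accepting state. Thus $P_2$ recognizes even parity.

Every recognizer used in our lower bounds has $F=\{1\}$ and a symbol that permutes $Q$ cyclically. All of its states are therefore reachable and pairwise inequivalent, so no vector represents two states. In these proofs we fix, for each state $q$, one vector $\mathbf y(q)$ that represents it.

### 2.1 First-Order SLRNNs

In a first-order network, a symbol can only shift the threshold of each neuron. An elementary count turns this into a lower bound.

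**Theorem 1** *Every first-order SLRNN that implements $P_n$, even with augmentation and state-splitting, has*

$$N\ge\frac{\log n!}{\log(n+1)}=(1-o(1))\,n .$$

**Proof.** When the network reads $\pi$ from $\mathbf y(q)$, the weighted sum at neuron $i$ has the form $\alpha_i(q)+\beta_i(\pi)$. As $\pi$ varies, the sets

$$\{q:\alpha_i(q)+\beta_i(\pi)>0\}$$

are nested, so there are at most $n+1$ of them. For a given $\pi$, the $N$ sets together determine the successor of every $\mathbf y(q)$. That successor represents $\pi(q)$, so the sets determine $\pi$. Hence $n!\le(n+1)^N$. ∎

### 2.2 Second-Order SLRNNs

We need a short code for the states in which every small set of states can be detected by one neuron. Put

$$b=\lceil\sqrt n\,\rceil,\qquad d=\lceil\log n\rceil+2,\qquad D=512\,bd.\tag{3}$$

The code will be the adjacency matrix of a random expander. Such matrices and their unique-neighbor property are standard in sparse recovery [5].

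**Lemma 1** *There are vectors $\mathbf c(1),\dots,\mathbf c(n)\in\{0,1\}^D$, each with exactly $d$ ones, that have the following properties.*

*(a) Each coordinate equals 1 in at most $b$ of the vectors.*

*(b) For every $B\subseteq Q$ with $|B|\le b$, there is a vector $\mathbf w_B$ with $\|\mathbf w_B\|_\infty\le d^{d+1}$ such that $\mathbf w_B\cdot\mathbf c(q)\ge1$ for $q\in B$ and $\mathbf w_B\cdot\mathbf c(q)\le-1$ for $q\notin B$.*

**Proof.** Divide the coordinates into $d$ blocks of size $512b$. For each state, place a single 1 in each block, uniformly and independently at random. Let $\Gamma(A)$ be the set of coordinates used by the states in $A$. We want

$$|\Gamma(A)|\ge\tfrac34\,d|A|\qquad\text{whenever }|A|\le2b.\tag{4}$$

Fix $A$ with $|A|=t\le2b$, and reveal its $dt$ choices one at a time. Each choice repeats an earlier coordinate with conditional probability at most $2b/(512b)=2^{-8}$. A violation of Equation 4 requires more than $dt/4$ repeats, which has probability at most $2^{dt}2^{-2dt}$. So Equation 4 fails for some $A$ with probability at most $\sum_{t\ge1}n^t2^{-dt}\le1/3$.

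A given coordinate is used by $b$ or more states with probability at most

$$\binom nb(512b)^{-b}\le(e/512)^b\le128^{-b}.$$

Since $b\ge2$ and $d\le2b$, property (a) fails with probability at most $1024\,b^2\,128^{-b}\le1/4$. We may therefore fix a code that satisfies both (a) and Equation 4.

To prove (b), let $B'$ be the set of states all of whose coordinates lie in $\Gamma(B)$. It contains $B$. Since $|\Gamma(B)|\le db$, Equation 4 shows that $B'$ has no subset of size $2b$.

For nonempty $A\subseteq B'$, the number of coordinates used by exactly one member of $A$ is at least $2|\Gamma(A)|-d|A|\ge d|A|/2$. Thus at least half of the members of $A$ have such a private coordinate. Start with $A=B'$, remove all members that have a private coordinate, and repeat. The set is empty after at most $d$ rounds.

Now begin with $\mathbf w_B=\mathbf 0$ and take the rounds in reverse order. For each state $q$ of the current round, set the weight of one of its private coordinates so that $\mathbf w_B\cdot\mathbf c(q)$ is $1$ if $q\in B$ and $-1$ otherwise. No other state removed in the same or a later round uses that coordinate, so the values already arranged are preserved. After $k$ rounds all weights have absolute value at most $d^k$, because $1+(d-1)d^{k-1}\le d^k$.

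Finally, give weight $-d^{d+1}$ to every coordinate outside $\Gamma(B)$. This does not affect the states of $B'$. Any other state uses such a coordinate, so its weighted sum is at most $(d-1)d^d-d^{d+1}\le-1$. ∎

**Theorem 2** *A plain second-order SLRNN can implement $P_n$ with $O(\sqrt n\log n)$ neurons and without state-splitting.*

**Proof.** Represent $q$ by $\mathbf c(q)$ followed by an output bit, which is 1 exactly when $q=1$. Let $B_i$ be the set of states in which neuron $i$ has value 1. By Lemma 1(a), $|\pi^{-1}(B_i)|=|B_i|\le b$ for every permutation $\pi$.

Let row $i$ of $W_\pi$ be $\mathbf w_{\pi^{-1}(B_i)}$, with weight zero on the output bit. On reading $\pi$ in state $q$, neuron $i$ fires exactly when $\pi(q)\in B_i$. The new vector is therefore the one assigned to $\pi(q)$. The network has $D+1$ neurons. ∎

For the lower bounds, say that $B\subseteq Q$ is *cut out* if $B=\{q:\mathbf w\cdot\mathbf y(q)>0\}$ for some $\mathbf w\in\mathbb R^N$.

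Suppose that $\sum_{q\in A}\lambda_q\mathbf y(q)=\mathbf 0$ with some $\lambda_q>0$. Taking the inner product with $\mathbf w$ shows that no cut-out set meets $A$ in exactly $\{q\in A:\lambda_q>0\}$. Consequently, if every subset of $Q$ is cut out, then the vectors $\mathbf y(q)$ are linearly independent. The same observation shows that the cut-out sets have VC dimension at most $N$. By Sauer's lemma [15], their number is at most

$$\sum_{k=0}^N\binom nk\le(n+1)^N.\tag{5}$$

The second part of the next theorem uses an information count of the kind familiar from coin-weighing problems [7].

**Theorem 3** *Every second-order SLRNN that implements $P_n$, even with augmentation and state-splitting, has $N\ge(1-o(1))\sqrt n$. If it does not split states, then $N=\Omega(\sqrt n\log n)$.*

**Proof.** Each of the $N$ rows of $W_\pi$ cuts out a set. As in Theorem 1, these sets determine $\pi$. Equation 5 gives $n!\le(n+1)^{N^2}$, which proves the first claim.

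Now suppose that no state is split, and let $B_i=\{q:y_i(q)=1\}$. Row $i$ of $W_\pi$ cuts out $\pi^{-1}(B_i)$, so every set of size $|B_i|$ is cut out. Let $C_i$ be the smaller of $B_i$ and its complement, and let $s=\max_i|C_i|$. Then $1\le s\le n/2$.

For every set $A$ of size $s$, either $A$ or its complement is cut out. In both cases some linear functional is strictly larger on every $\mathbf y(q)$ with $q\in A$ than on every $\mathbf y(q)$ with $q\notin A$. Among the sets of size $s$, only $A$ maximizes the sum of this functional. It follows that $\sum_{q\in A}\mathbf y(q)$ determines $A$. Hence so do the numbers $Z_i=|A\cap C_i|$, for $1\le i\le N$.

Choose $A$ uniformly among the sets of size $s$. Each $Z_i$ has mean at most $s^2/n$. Among distributions on the nonnegative integers with mean $\mu$, the geometric distribution has the largest entropy. In natural units this is

$$\ln(1+\mu)+\mu\ln(1+1/\mu)\le2\sqrt\mu,$$

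where we used $\ln(1+x)\le\sqrt x$. Also, $Z_i$ takes at most $n+1$ values. Subadditivity of entropy gives

$$s\ln\frac ns\le\ln\binom ns\le N\min\Big\{\frac{2s}{\sqrt n},\ \ln(n+1)\Big\}.\tag{6}$$

If $s\le n^{2/3}$, then $N\ge\frac16\sqrt n\ln n$. Otherwise $N\ge n^{2/3}\ln2/\ln(n+1)$. In both cases $N=\Omega(\sqrt n\log n)$. ∎

## 3 Augmented Second-Order SLRNNs and State-Splitting

The proof of Theorem 2 depends on the fact that a small set has a small preimage under a permutation. A general symbol may send half of the states to a single state. We first show that such symbols force a linear number of neurons, unless the network both has an output layer and splits states.

Let $U_n$ be defined like $P_n$, but with all $n^n$ maps $Q\to Q$ as symbols.

**Theorem 4** *Consider second-order SLRNNs that are plain or that do not split states. Any such network for $U_n$ has at least $n$ neurons. Moreover, some recognizer with $n$ states and only $n+1$ symbols requires more than $n/8$ neurons in any such network.*

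**Proof.** Under either restriction, some neuron has one value on all vectors representing state 1 and the other value on all vectors representing state 2. In a plain network, the designated output neuron has this property. If states are not split, take a neuron at which $\mathbf y(1)$ and $\mathbf y(2)$ differ.

Let $r\in\{1,2\}$ be the state in which this neuron fires. For every symbol $f:Q\to\{1,2\}$, the corresponding row of $W_f$ cuts out $f^{-1}(r)$. For $U_n$ this means that every subset of $Q$ is cut out. The vectors $\mathbf y(q)$ are then linearly independent, so $N\ge n$.

For the second claim, consider the $2^{n^2}$ recognizers with starting state 1, $F=\{1\}$, one fixed cyclic symbol, and $n$ further symbols that are arbitrary maps $Q\to\{1,2\}$. Suppose that each has a network with at most $n/8$ neurons. Pad these networks with idle neurons so that $N=\lfloor n/8\rfloor$.

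Each recognizer is determined by $r$, the $n$ vectors $\mathbf y(q)$, and $n$ cut-out sets. The sum in Equation 5 is at most $2^{0.55n}$, since the binary entropy of $1/8$ is less than $0.55$. Hence

$$2^{n^2}\le2\cdot2^{n^2/8}\cdot2^{0.55n^2},$$

which is false for $n\ge2$. ∎

To get below this bound, we will not store $\mathbf c(q)$ in the neurons. We store a vector $\mathbf y$ with $L\mathbf y\approx\mathbf c(q)$, for a fixed matrix $L$. Large preimages are divided into pieces that single neurons can detect, an idea also used in [1, 3, 10]. The difficulty is that $L$ cannot depend on the symbol, while one symbol may direct a large share of the pieces to any one coordinate. Reserving enough neurons for each coordinate separately would cost at least $n$ neurons. The next lemma lets all coordinates share one pool.

The lemma constructs an approximate, real-valued analogue of the multiset batch codes of Ishai, Kushilevitz, Ostrovsky and Sahai, who obtained such codes from locally decodable codes [11]. Its use of lattice points on a sphere goes back to Behrend [4]. Its decoding along lines follows the matching vector codes of Dvir, Gopalan and Yekhanin [6]. To make the length nearly linear, we move each line onto a coarse grid by Taylor expansion, a device used for Fourier transforms at irregular points [2]. We write $\mathbf e_v$ for the unit vector in coordinate $v$.

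**Lemma 2** *For every sufficiently large $K$ there are vectors $\mathbf L_1,\dots,\mathbf L_N\in[-1,1]^K$, with*

$$N\le K\cdot2^{O(\sqrt{\log K\log\log K})},$$

*that have the following property. For every list $v_1,\dots,v_k$ of at most $K$ coordinates, with repetitions allowed, there are pairwise disjoint sets $J_1,\dots,J_k\subseteq\{1,\dots,N\}$ such that*

$$\Big\|\sum_{j\in J_i}\mathbf L_j-\mathbf e_{v_i}\Big\|_\infty\le2^{-(\log K)^2}\qquad(1\le i\le k).\tag{7}$$

**Proof.** Set

$$\ell=4+\Big\lceil\sqrt{\log K/\log\log K}\,\Big\rceil,\qquad h=\lceil K^{1/(\ell-4)}\rceil,$$

$$T=\ell h^2,\qquad H=7\ell h,\qquad s=\lceil(\log K)^3\rceil .$$

For large $K$ we have $h^2\ge\ell$. The squared lengths of the points of $\{0,\dots,h-1\}^\ell$ lie in $\{0,\dots,T-1\}$. Thus at least $h^\ell/T\ge h^{\ell-4}\ge K$ of these points have the same length. We use $K$ of them as the names of the coordinates. For two distinct names $u$ and $v$, the integer $(v-u)\cdot v$ equals $\|v-u\|_2^2/2$ and is at most $v\cdot v$. Therefore

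$$0<(v-u)\cdot v<T.\tag{8}$$

*The vectors.* For $z\in\mathbb R^\ell$ and a multi-index $\alpha\in\mathbb Z_{\ge0}^\ell$ with $|\alpha|<s$, define vectors in $\mathbb C^K$ by

$$E(z)_u=\exp(2\pi\mathrm i\,u\cdot z/H),\qquad E_\alpha(z)_u=E(z)_u\prod_{l=1}^{\ell}\frac{(2\pi\mathrm i\,u_l/H)^{\alpha_l}}{\alpha_l!}.$$

Their entries have modulus at most 1, and they depend only on $z$ modulo $H$. Let $G=(\mathbb Z/H\mathbb Z)^\ell$. The list $\mathbf L_1,\dots,\mathbf L_N$ consists of

$$\pm2^{-r}\operatorname{Re}E_\alpha(z),\quad\pm2^{-r}\operatorname{Im}E_\alpha(z)\qquad(z\in G,\ |\alpha|<s,\ 0\le r\le s).$$

Entries with different parameters have different indices, even if they are equal as vectors. We say that an entry is *located* at its grid point $z$. Since $h\le2K^{1/(\ell-4)}$,

$$N\le4(s+1)s^\ell H^\ell\le4(s+1)(14\ell s)^\ell K^{1+4/(\ell-4)}=K\cdot2^{O(\sqrt{\log K\log\log K})}.$$

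*Serving one request.* Fix a coordinate $v$ and any base point $p\in G$. For $0\le t<T$, put $z_t=p+tHv/T$. We claim that

$$\mathbf e_v=\frac1T\sum_{t=0}^{T-1}\overline{E(z_t)_v}\;E(z_t).\tag{9}$$

Indeed, coordinate $u$ of the right side equals

$$\exp\big(2\pi\mathrm i\,(u-v)\cdot p/H\big)\cdot\frac1T\sum_{t=0}^{T-1}\exp\big(2\pi\mathrm i\,t\,(u-v)\cdot v/T\big).$$

This is 1 if $u=v$, and it is 0 otherwise by Equation 8.

Write $tHv/T=\rho_t+\xi_t$, with $\rho_t\in\mathbb Z^\ell$ and $\xi_t\in[0,1)^\ell$. These quantities do not depend on $p$. We have $E(z_t)_u=E(p+\rho_t)_u\exp(\mathrm i\theta)$, where

$$0\le\theta=2\pi\,u\cdot\xi_t/H\le2\pi\ell h/H<1.$$

The first $s$ terms of the Taylor series approximate $\exp(\mathrm i\theta)$ to within $1/s!$. Expanding these terms by the multinomial theorem gives

$$\Big\|E(z_t)-\sum_{|\alpha|<s}\xi_t^\alpha\,E_\alpha(p+\rho_t)\Big\|_\infty\le\frac1{s!}.\tag{10}$$

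Substitute this approximation into Equation 9, and merge the terms that have the same grid point and the same $\alpha$. Every resulting coefficient has modulus at most 1. Now take real parts. We find that $\mathbf e_v$ is within $1/s!$ of a combination of at most $2Ts^\ell$ vectors $\operatorname{Re}E_\alpha(z)$ and $\operatorname{Im}E_\alpha(z)$, with coefficients in $[-1,1]$.

Truncate the absolute value of each coefficient after $s$ binary places, keeping its sign. The combination becomes a sum of distinct entries of our list, all located at the points $p+\rho_t$. The total error is at most

$$1/s!+2Ts^\ell\,2^{-s}.$$

Since $Ts^\ell=K^{o(1)}$, this is at most $2^{-(\log K)^2}$ for large $K$.

*Serving all requests.* Choose base points for $v_1,\dots,v_k$ in turn. At each stage, the earlier requests occupy fewer than $KT$ grid points. For each occupied point $z$ and each $t$, exactly one base point $p$ satisfies $p+\rho_t=z$ in $G$. The number of excluded base points is therefore less than

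$$KT^2=K\ell^2h^4\le\ell^2h^\ell\le H^\ell=|G|.$$

So some base point avoids all occupied grid points. The sets $J_i$ obtained in this way are pairwise disjoint. ∎

We can now prove the main result.

**Theorem 5** *Every $n$-state recognizer, over any finite alphabet, can be implemented by a second-order SLRNN that is augmented with one output neuron, may split states, and has*

$$N\le\sqrt n\cdot2^{O(\sqrt{\log n\log\log n})}=n^{1/2+o(1)}$$

*neurons. The implied constant is absolute. The network makes one update per symbol and reports without delay.*

**Proof.** For bounded $n$ we may use one neuron per state, so assume that $n$ is large. Take $b$, $d$ and $D$ from Equation 3, and the code from Lemma 1. Apply Lemma 2 with $K=2D$, and let $L$ be the $K\times N$ matrix with columns $\mathbf L_j$. The network has one neuron for each column. Since $K=O(\sqrt n\log n)$, the number $N$ satisfies the stated bound.

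Extend $\mathbf c(q)$ to $\hat{\mathbf c}(q)\in\{0,1\}^K$ as follows. Coordinate $D+1$ is 1 exactly when $q\in F$, and all later coordinates are 0. Thus $\hat{\mathbf c}(q)$ has at most $d+1$ ones. Extend each $\mathbf w_B$ by zeros.

Put $\varepsilon=(d+1)2^{-(\log K)^2}$. We have $K\ge\sqrt n$ and $Dd^{d+1}=2^{O(\log n\log\log n)}$. So for large $n$,

$$\varepsilon\,D\,d^{d+1}\le\tfrac12.\tag{11}$$

We will maintain the following relation between the state $q$ of the recognizer and the state vector $\mathbf y$:

$$\|L\mathbf y-\hat{\mathbf c}(q)\|_\infty\le\varepsilon.\tag{12}$$

To obtain the initial vector, apply Lemma 2 to the coordinates at which the extended code of the starting state is 1. Turn on exactly the neurons in the resulting sets. Equation 12 then follows from Equation 7.

Whenever Equation 12 holds and $|B|\le b$, Lemma 1(b) and Equation 11 give

$$\mathbf w_B^{\mathsf T}L\mathbf y\ge\tfrac12\ \text{ if }q\in B,\qquad\mathbf w_B^{\mathsf T}L\mathbf y\le-\tfrac12\ \text{ if }q\notin B.\tag{13}$$

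Now fix a symbol $a$. For each coordinate $v\le D+1$, let

$$S_v=\{q:\hat c_v(\delta(q,a))=1\}.$$

Partition $S_v$ into $\lceil|S_v|/b\rceil$ pieces of size at most $b$, and label each of these pieces by $v$. Since $\sum_v|S_v|\le(d+1)n\le(d+1)b^2$, the total number of labelled pieces is at most

$$(d+1)b+D+1\le K.$$

Apply Lemma 2 to the list of labels. It assigns pairwise disjoint sets $J(B,v)$ of neurons to the labelled pieces $(B,v)$. For every $j\in J(B,v)$, let row $j$ of $W_a$ be $\mathbf w_B^{\mathsf T}L$. Let all remaining rows be zero. Note that the pieces and the sets $J(B,v)$ depend on $a$, but $L$ does not.

Suppose that Equation 12 holds, and let $\mathbf y'=g(W_a\mathbf y)$. By Equation 13, the neurons that fire are exactly those in the sets $J(B,v)$ with $q\in B$. Hence

$$L\mathbf y'=\sum_{(B,v):\,q\in B}\ \sum_{j\in J(B,v)}\mathbf L_j .$$

The outer sum has exactly one term for each coordinate $v$ at which $\hat{\mathbf c}(\delta(q,a))$ is 1. By Equation 7, that term is within $2^{-(\log K)^2}$ of $\mathbf e_v$. There are at most $d+1$ terms, so Equation 12 holds for $\mathbf y'$ and $\delta(q,a)$. By induction it holds after every string.

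Finally, $\varepsilon<1/2$. The output neuron $g\big((L\mathbf y)_{D+1}-\tfrac12\big)$ therefore fires exactly when $q\in F$. ∎

By Theorem 3, the exponent $1/2$ is optimal.

With one-hot inputs, the number of weights in this construction still grows with the alphabet. A different input encoding removes that dependence as well.

**Corollary 1** *For each $n$ there is a single second-order SLRNN, with $n^{1/2+o(1)}$ neurons, $n^{1+o(1)}$ inputs and one output neuron, that implements every $n$-state recognizer, possibly with state-splitting. Only the initial vector and the encoding of the symbols depend on the recognizer. Symbols that act identically may share an input vector.*

**Proof.** Multiply each $W_a$ above by $2N$, and round its entries to the nearest integers. Rounding changes a weighted sum by at most $N/2$, while the margin in Equation 13 has become $N$. Zero rows remain zero. The behavior of the network is thus unchanged. The new entries have absolute value less than $2^\beta$, for an integer $\beta=O(\log n\log\log n)$ that depends only on $n$.

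Use one input for each $k=(i,j,r,\sigma)$, where $i$ and $j$ are neurons, $0\le r<\beta$, and $\sigma=\pm1$. Set $w_{ijk}=\sigma2^r$, and set all other weights involving input $k$ to zero. Let $x_k(a)=1$ exactly when entry $(i,j)$ of the rounded matrix has sign $\sigma$ and bit $r$ of its absolute value is 1. Equation 2 then applies that matrix, and $M=2\beta N^2=n^{1+o(1)}$. These weights and the output neuron depend only on $n$. ∎

The exponent in the number of inputs is also optimal, because the $n^n$ symbols of $U_n$ need distinct input vectors.

## 4 Conclusion

Over unrestricted alphabets, the worst-case size of an augmented second-order SLRNN for an $n$-state recognizer is $n^{1/2+o(1)}$ neurons. An augmented first-order SLRNN can require $(1-o(1))n$. The advantage of second-order connections found in [8] therefore persists, as a nearly quadratic gap, when both architectures are given output layers. The gap is in the number of neurons, and we do not claim a comparable saving in weights.

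For first-order networks, output layers and state-splitting decide whether a recognizer can be implemented at all. For second-order networks they decide its cost. Without either one, the $n+2$ neurons of [8] are optimal up to an additive constant for large alphabets, and with both, the exponent is halved. We leave open whether the factor $2^{O(\sqrt{\log n\log\log n})}$ in Theorem 5 can be replaced by a power of $\log n$, or by a constant.

## References

[1] N. Alon, A. Dewdney, and T. Ott, "Efficient simulation of finite automata by neural nets," *Journal of the ACM*, vol. 38, no. 2, pp. 495–514, 1991.

[2] C. Anderson and M. Dahleh, "Rapid computation of the discrete Fourier transform," *SIAM Journal on Scientific Computing*, vol. 17, no. 4, pp. 913–919, 1996.

[3] E. Baum, "On the capabilities of multilayer perceptrons," *Journal of Complexity*, vol. 4, pp. 193–215, 1988.

[4] F. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proceedings of the National Academy of Sciences*, vol. 32, pp. 331–332, 1946.

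[5] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proceedings of the 46th Allerton Conference*, pp. 798–805, 2008.

[6] Z. Dvir, P. Gopalan, and S. Yekhanin, "Matching vector codes," *SIAM Journal on Computing*, vol. 40, no. 4, pp. 1154–1178, 2011.

[7] P. Erdős and A. Rényi, "On two problems of information theory," *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, vol. 8, pp. 229–243, 1963.

[8] M. Goudreau, C. Giles, S. Chakradhar, and D. Chen, "First-order vs. second-order single layer recurrent neural networks," *IEEE Transactions on Neural Networks*, vol. 5, no. 3, pp. 511–513, 1994.

[9] B. Horne and D. Hush, "Bounds on the complexity of recurrent neural network implementations of finite state machines," *Neural Networks*, vol. 9, no. 2, pp. 243–252, 1996.

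[10] P. Indyk, "Optimal simulation of automata by neural nets," in *Proceedings of the 12th Symposium on Theoretical Aspects of Computer Science*, LNCS 900, pp. 337–348, 1995.

[11] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Batch codes and their applications," in *Proceedings of the 36th ACM Symposium on Theory of Computing*, pp. 262–271, 2004.

[12] A. Mali, A. Ororbia, D. Kifer, and C. Giles, "On the computational complexity and formal hierarchy of second order recurrent neural networks," arXiv:2309.14691, 2023.

[13] M. Minsky, *Computation: Finite and Infinite Machines*, ch. 3. Englewood Cliffs, NJ: Prentice-Hall, 1967.

[14] C. Omlin and C. Giles, "Constructing deterministic finite-state automata in recurrent neural networks," *Journal of the ACM*, vol. 43, no. 6, pp. 937–972, 1996.

[15] N. Sauer, "On the density of families of sets," *Journal of Combinatorial Theory, Series A*, vol. 13, pp. 145–147, 1972.

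[16] A. Svete and R. Cotterell, "Recurrent neural language models as probabilistic finite-state automata," arXiv:2310.05161, 2023.
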